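# Randomized, parallel and quantum algorithms for monotone constraint satisfaction over large domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woeginger (Operations Research Letters 30 (2002) 9) solved the monotone constraint satisfaction problem (MON-CSP) in time $O(dT)$, where $d$ is the total size of the domains and $T$ is the time for evaluating all constraints. We improve this bound when the domains are given in sorted order and are large compared with the number $n$ of variables. Let $r\le d$ be the least positive integer such that the instance survives the deletion of less than a $1/r$ fraction of every domain, and let $r=d$ for infeasible instances.

For every fixed $\varepsilon>0$ we give: (1) a sequential Las Vegas algorithm with expected time $O(\min\{d,\ r^{1+\varepsilon}(\log d)^{O(\log n)}\}\,T)$; (2) a deterministic parallel algorithm with time $(\log d)^{O(\log n)}T$ and work $d(\log d)^{O(\log n)}T$; (3) a quantum feasibility test with time $r^{1/2+\varepsilon}(n\log d)^{O(\log n)}T$, given quantum access to the instance. In the oracle model, the exponents of $r$ are optimal up to $\varepsilon$.

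*Keywords:* Constraint satisfaction; Monotone function; Least fixed point; Sublinear algorithm; Parallel algorithm; Quantum algorithm

## 1. Introduction

Let $\mathscr D$ be a set with a total order $\preccurlyeq$. An instance of MON-CSP of type (P1) is specified by

- variables $x_1,\dots,x_n$ with finite non-empty domains $D_1,\dots,D_n\subseteq\mathscr D$;
- finitely many constraints $f(x_1,\dots,x_n)\preccurlyeq x_i$, where each $f:\mathscr D^n\to\mathscr D\cup\{-\infty,+\infty\}$ is non-decreasing in every argument and is given by an oracle.

The question is whether some assignment from $D_1\times\dots\times D_n$ is *feasible*, that is, satisfies all constraints. If $f(x)\preccurlyeq x_i$ fails, then $x_i$ is called a *violating* variable. Type (P2) has constraints $x_i\preccurlyeq f(x)$ instead, and turns into type (P1) when the order is reversed.

Let $d=\sum_i|D_i|$. We assume $n\ge2$ and $d\ge4$, and take logarithms to base 2. Since we aim at running times below $d$, we assume that the domains are already sorted and that their elements can be accessed by rank. By $T$ we denote the time for looking up one assignment, evaluating all constraints on it, and listing the violating variables.

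Woeginger [17, Theorem 1] solves MON-CSP in time $O(dT)$. His algorithm starts from the smallest assignment and repeatedly raises a violating variable to its next value. He also asks whether binary search could make the dependence on $d$ logarithmic, and observes an obstacle: a single variable can encode an unstructured search through $d$ values [17, Example 7].

Unstructured search is nevertheless fast if there are many solutions, if many processors are available, or if quantum queries are allowed. We show that all three speed-ups extend to MON-CSP, with no assumption on the functions beyond monotonicity.

To measure the supply of solutions, define the *fragility* $r$ of a feasible instance as the least positive integer with the following property: the instance stays feasible whenever fewer than $|D_i|/r$ values are deleted from each $D_i$. Clearly $r\le\max_i|D_i|\le d$. For an infeasible instance we put $r=d$.

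**Theorem 1.** *Fix $\varepsilon>0$. MON-CSP of type* (P1) *or* (P2) *with sorted domains has the following algorithms. None of them needs to know $r$, and the implied constants depend only on $\varepsilon$.*

(A) *A sequential randomized algorithm that never errs finds a feasible solution, or reports that none exists, in expected time*
$$O\big(\min\{d,\ r^{1+\varepsilon}(\log d)^{O(\log n)}\}\cdot T\big).$$

(B) *A deterministic parallel algorithm finds the least feasible solution (the greatest one for type* (P2)*), or reports that none exists, in time $(\log d)^{O(\log n)}\,T$ with total work $d\,(\log d)^{O(\log n)}\,T$.*

(C) *Suppose that look-up and evaluation can be performed in superposition in time $T$. Then a quantum algorithm, with probability at least $2/3$, decides feasibility within time*
$$r^{1/2+\varepsilon}(n\log d)^{O(\log n)}\,T.$$
*With $d$ in place of $r$, it also finds the solution specified in* (B).

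For fixed $n$ and $r$, part (A) is polylogarithmic in $d$, and it is never worse than $O(dT)$. More generally, the factor $(\log d)^{O(\log n)}$ is $d^{o(1)}$ when $\log n=o(\log d/\log\log d)$. Part (C) solves every instance with $\log n=o(\sqrt{\log d})$ in time $d^{1/2+\varepsilon+o(1)}T$. The theorem brings no gain for small domains, such as those of Horn formulae.

**Example 2.** Suppose that an instance has $s\ge1$ feasible solutions, any two of which differ in every variable. Deleting one value destroys at most one of them, and therefore $r\le\lceil d/s\rceil$.

Small fragility does not make solutions easy to guess. The system $x_1\le x_2\le\dots\le x_n\le x_1$ over $\{1,\dots,U\}$ has $r\le n$, but only a fraction $U^{1-n}$ of the assignments is feasible.

Let us compare Theorem 1 with the literature. Jeavons and Cooper [10] treat the wider class of min-closed constraints, but these are listed explicitly. The worklist algorithm of Rehof and Mogensen [14] avoids re-evaluating constraints whose arguments have not changed. Bar-Yehuda and Rawitz [1] handle $m$ inequalities with two integer variables each in time $O(m\max_i|D_i|)$. Both bounds remain linear in the domain size. The parallel methods of [8,9] advance several variables simultaneously, but may still need a linear number of rounds. Fast parallel algorithms are known for special constraints, such as conjunctive predicates [7].

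Chen, Gao, Li and Yannakakis [3] recently showed that *some* fixed point of a monotone map on $\{1,\dots,U\}^n$ can be found in time $(\log U)^{O(\log^2n)}$; see [11] for quantum lower bounds. This does not solve MON-CSP. The map associated with an instance always fixes $(+\infty,\dots,+\infty)$, and feasibility depends on its *least* fixed point, which is much harder to compute [6]. We know of no earlier bounds of the kinds (A)–(C) for general monotone constraints in several variables.

Some of our tools are borrowed. Recursing on coordinate weights, so that an answer that is right on most of the weight can be boosted to an exact one, comes from the quasi-polynomial algorithms for mean payoff games [12] and for $\ell_\infty$-contractions [15]. Separate budgets for two opposing sides appear in the parity game algorithm of Parys [13]. Part (C) applies quantum minimum finding [5] recursively, in the spirit of [4]. The main new ingredient is a decomposition of a box into subboxes of almost the same total side length, which can be searched independently of each other.

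*Organization of the note:* Section 2 proves Theorem 1, and Section 3 gives lower bounds. Section 4 applies the theorem to least fixed points, and Section 5 to project scheduling with periodic calendars.

## 2. Positive results

It suffices to treat type (P1) and $\varepsilon\le1/2$. Vectors are compared coordinatewise, and $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. We write $\mathbf 1$ for the all-ones vector and $\|x\|=\sum_ix_i$. The number of binary digits of an integer $s\ge0$ is $\operatorname{len}(s)$, with $\operatorname{len}(0)=0$.

### A chain of fixed points

We first make the domains about equally long. Put $w_i=\lceil d/|D_i|\rceil$ and $N_i=w_i|D_i|$. The positions $0,\dots,N_i-1$ encode the values of $D_i$ in increasing order, each value $w_i$ times. Let
$$G=\prod_i\{0,\dots,N_i\},\qquad \top=(N_1,\dots,N_n),\qquad N=\|\top\|,\qquad \ell=\operatorname{len}(N).$$
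Then $nd\le N\le2nd$ and $4\le\ell=O(\log d)$. A point $x\in G$ is *proper* if $x_i<N_i$ for all $i$, so that it encodes an assignment.

For proper $x$, let $F_i(x)=x_i+1$ if the $i$th variable is violating, and $F_i(x)=x_i$ otherwise. For improper $x$, let $F(x)=\top$. Then $x\le F(x)$, and the proper fixed points of $F$ are exactly the encodings of feasible solutions.

The map $F$ is monotone. To see this, let $x\le y$ with $y$ proper. If $x_i<y_i$, then $F_i(x)\le y_i\le F_i(y)$. If $x_i=y_i$, then a constraint on the $i$th variable that is violated at $x$ is also violated at $y$.

A *path* is a sequence of points in which each step, from a point $p$, adds 1 to one coordinate $i$ with $F_i(p)>p_i$. Its last point is *reachable* from its first. Monotonicity gives two facts.

- A path that starts below a fixed point $x$ stays below $x$, since $p\le x$ and $p_i=x_i$ imply $F_i(p)\le p_i$. Hence a maximal path from $a$ ends in the least fixed point above $a$.
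- If $y$ is reachable from $a$ and $a\le c$, then $y\vee c$ is reachable from $c$. Indeed, a step in coordinate $i$ changes $p\vee c$ only if $p_i\ge c_i$, and then $F_i(p\vee c)\ge F_i(p)>(p\vee c)_i$.

Let $x^1$ be the least fixed point of $F$, and let $x^{t+1}$ be the least fixed point above $(x^t+\mathbf 1)\wedge\top$. The chain $x^1\le x^2\le\cdots$ eventually equals $\top$. It is used only in the analysis.

**Lemma 3.** *The instance is feasible if and only if $x^1$ is proper. In that case $x^1$ encodes the least feasible solution, and $x^t$ is proper whenever $t-1<d/r$.*

**Proof.** Only the last claim needs an argument. Delete from $D_i$ every value all of whose positions occur among $x^1_i,\dots,x^{t-1}_i$. This deletes at most $(t-1)/w_i<|D_i|/r$ values, so a feasible solution survives. Hence there is a proper fixed point $y$ with $y_i\ne x_i^\tau$ for all $i$ and all $\tau<t$.

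We have $x^1\le y$. If $x^\tau\le y$ and $\tau<t$, then $x^\tau+\mathbf 1\le y$, and so $x^{\tau+1}\le y$. Thus $x^t\le y$. □

### Prices and covers

A *price system of level $q$* consists of positive functions $\alpha_i,\beta_i$ on $\{0,\dots,N_i-1\}$, for $i=1,\dots,n$, such that $\alpha_i$ is non-decreasing, $\beta_i$ is non-increasing, and
$$\alpha_i(s)\beta_i(s)>(24/25)^q\quad\text{for all } i \text{ and } s.$$
For $x,y,g\in G$ put
$$\alpha(y,g)=\sum_{i:\,y_i>g_i}\alpha_i(y_i-1),\qquad \beta(x,g)=\sum_{i:\,x_i<g_i}\beta_i(x_i).$$
Note that $\alpha(y,g)$ is non-decreasing in $y$ and non-increasing in $g$, while $\beta(x,g)$ is non-increasing in $x$ and non-decreasing in $g$.

A *box* $B=[a,b]$ is the set of points between $a$ and $b$, where $a\le b$. Its *size* is $|B|=\|b\|-\|a\|$. With respect to a box and a price system we use four notions.

- A point $y\in B$ is *cheap* if it is reachable from $a$ and $\alpha(y,a)\le1$.
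- An index $t\ge1$ is *admissible* if $a\le x^t$ and $\beta(x^t,b)\le1$.
- A point $z\in B$ is a *cover* if $z\ge y$ for every cheap $y$.
- A cover $z$ has *delay* $\delta$, for an integer $\delta\ge0$, if $z\le x^{t+\delta}$ for every admissible $t$.

All points on a path from $a$ to a cheap point are cheap. Admissible indices exist, and if $t$ is admissible then so is $t+1$. A minimum of covers is a cover. The corner $b$ is a cover with delay $|B|$, because $x^{t+|B|}\ge(a+|B|\mathbf 1)\wedge\top\ge b$ for admissible $t$.

Our algorithms start with the box $G$ and the constant prices $\alpha_i=\beta_i=1/n$. These prices have level $q_0=O(\log n)$, where $q_0$ is the least integer with $(25/24)^{q_0}>n^2$. Here $x^1$ is cheap and the index 1 is admissible. Hence
$$z\ge x^1\ \text{ for every cover } z,\qquad z\le x^{1+\delta}\ \text{ if } z \text{ has delay } \delta. \tag{1}$$
Covers will be computed by recursion on the level.

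**Lemma 4.** *At level $0$, a cover with delay $0$ can be found without evaluating $F$.*

**Proof.** Let $z_i$ be the least $s$ with $a_i\le s<b_i$ and $\alpha_i(s)>1$, and let $z_i=b_i$ if there is none. A point $y\in B$ with $y_i>z_i$ has $\alpha_i(y_i-1)>1$ and is not cheap. If $a_i\le x_i^t<z_i$, then $\alpha_i(x^t_i)\le1$. So $\beta_i(x_i^t)>1$, and $t$ is not admissible. □

**Lemma 5.** *Consider a box $B$, prices of level $q\ge1$, a point $g\in B$, and a pair $(\theta,\theta')\in\{(\frac15,\frac35),(\frac45,0)\}$. There are prices of level $q-1$ such that every cover $z$ of $B$ for the new prices satisfies*
$$z\ge y\quad\text{for every cheap } y \text{ with } \alpha(y,g)\le\theta. \tag{2}$$
*If $z$ has delay $\delta$ for the new prices, then also*
$$z\le x^{t+\delta}\quad\text{for every admissible } t \text{ with } \beta(x^t,g)\le\theta'. \tag{3}$$
*The conditions in* (2) *and* (3) *refer to the old prices.*

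**Proof.** Double $\alpha_i(s)$ for $s\ge g_i$, and double $\beta_i(s)$ for $s<g_i$. Then divide every $\alpha_i$ by $1+\theta$ and every $\beta_i$ by $1+\theta'$. This preserves the monotonicity of the prices, and multiplies each product by $2/((1+\theta)(1+\theta'))\ge25/24$. The new prices $\alpha',\beta'$ satisfy
$$\alpha'(y,a)=\frac{\alpha(y,a)+\alpha(y,g)}{1+\theta},\qquad \beta'(x,b)=\frac{\beta(x,b)+\beta(x,g)}{1+\theta'}.$$
So the points in (2) remain cheap, and the indices in (3) remain admissible. □

A recursive computation of such a cover is a *lower call*. We denote its result by $\mathrm{Fix}(g)$ for the pair $(\frac15,\frac35)$, and by $\mathrm{Up}(g)$ for the pair $(\frac45,0)$. For $z,e\in B$ we further define
$$\mathrm{Lift}(z,e)=z\vee\mathrm{Fix}(g),\qquad\text{where } g_i=\begin{cases}b_i&\text{if } z_i\ge e_i,\\ a_i&\text{if } z_i<e_i.\end{cases} \tag{4}$$

Every price system that occurs is described by at most $q_0$ applications of Lemma 5. Hence an evaluation of $F$, an application of Lemma 4, and a bookkeeping step each take time $T+(n\ell)^{O(1)}$. We count each of these as one *operation*.

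### Splitting a box

Put $J=5\ell$ and $R=2J^2$. The procedure in Fig. 1 *expands* a box $B=[a,b]$ with prices of level $q\ge1$. It produces *windows* $W_1,\dots,W_J\subseteq B$, *pivots* $e^0,\dots,e^J\in B$, and a point $z_B\in B$. The windows inherit the prices of $B$.

```
1  Set c^1 := a
2  For j = 1 to J do
3      Set g^0 := b ∧ (2c^j − a + 1)
4      For h = 0 to R do
5          Set g^(h+1) := g^0 ∧ Fix(g^h)  and  u^h := c^j ∨ Up(g^h)
6      Take the least h < R with ‖u^h‖ − ‖u^(h+1)‖ ≤ |B|/R
7      Set e^j := g^h,  W_j := [c^j, u^h],  c^(j+1) := u^(h+1)
8  Set e^0 := b ∧ (a + 1)  and  v := b ∧ F(Up(a))
9  Set z_B := c^(J+1) ∧ Lift(v, e^0)
```

Fig. 1. The expansion of a box $B=[a,b]$.

The points $c^1\le c^2\le\cdots$ advance quickly and may overshoot a fixed point. The window $W_j$ is where an overshoot in round $j$ can be detected, and Lift carries this information back to $B$. The index $h$ in line 6 exists, since the $R$ differences add up to $\|u^0\|-\|u^R\|\le|B|$.

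**Lemma 6.** *Suppose that all lower calls return covers.*

(i) *The windows have total size at most $(1+\frac1{2J})|B|$.*

(ii) *If $z$ is a cover of $W_j$, then $\mathrm{Lift}(z,e^j)$ is a cover of $B$.*

(iii) *The point $z_B$ is a cover of $B$.*

**Proof.** Line 6 gives $|W_j|\le\|c^{j+1}\|-\|c^j\|+|B|/R$. Summing over $j$ proves (i).

For the other claims, fix a cheap point $y$ and a path from $a$ to $y$. Give coordinate $i$ the weight $\omega_i=\alpha_i(y_i-1)$ if $y_i>a_i$, and $\omega_i=0$ otherwise. The total weight is at most 1.

For $e\in B$ and $\theta\ge0$, let $p(e,\theta)$ be the last point $p$ on the path with $\alpha(p,e)\le\theta$. It exists since $\alpha(a,e)=0$. If $p\ne y$ and $p'$ is the next point on the path, then
$$\text{the coordinates } i \text{ with } p'_i>e_i \text{ have total weight above } \theta, \text{ and they satisfy } p_i\ge e_i. \tag{5}$$

(ii) Let $p=p(e^j,\frac45)$. By (2), $p$ lies below the upper corner of $W_j$. The point $p\vee c^j\in W_j$ is reachable from $c^j$, and $\alpha(p\vee c^j,c^j)=\alpha(p,c^j)\le1$. It is therefore cheap for $W_j$, and $p\le z$.

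If $p=y$, we are done. Otherwise (5) shows that the coordinates with $z_i\ge e^j_i$ have weight above $\frac45$. The point $g$ in (4) then satisfies $\alpha(y,g)<\frac15$, and (2) gives $y\le\mathrm{Fix}(g)$.

(iii) Let $p=p(a,\frac45)$, so that $p\le\mathrm{Up}(a)\le v$. If $p\ne y$, then $p'\le b\wedge F(p)\le v$, and by (5) the coordinates with $v_i\ge e_i^0$ have weight above $\frac45$. As in (ii), both cases give $y\le\mathrm{Lift}(v,e^0)$.

It remains to show that $y\le c^{J+1}$. In round $j$, let $p=p(g^0,\frac15)$. If $g^h\ge p\wedge g^0$, then $\alpha(p,g^h)\le\alpha(p,g^0)\le\frac15$, and so both $\mathrm{Fix}(g^h)$ and $\mathrm{Up}(g^h)$ lie above $p$. In particular $g^{h+1}\ge p\wedge g^0$. By induction on $h$ we obtain $u^h\ge p$ for all $h$, and hence $c^{j+1}\ge p$.

Suppose that $p\ne y$. Every coordinate with $p'_i>g_i^0$ has $g^0_i<b_i$, and therefore
$$c^{j+1}_i-a_i\ \ge\ g^0_i-a_i\ =\ 2(c_i^j-a_i)+1.$$
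By (5), the sum $\sum_i\omega_i\operatorname{len}(c_i^j-a_i)$ grows by more than $\frac15$ in this round. The sum always lies between $0$ and $\ell$, so this cannot happen in all $5\ell$ rounds. In some round we thus have $y=p\le c^{j+1}\le c^{J+1}$. □

We say that an index $t$ *enters* the window $W_j$ if it is admissible for $B$ and
$$c^j\le x^t,\qquad \beta(x^t,e^j)>\tfrac35,\qquad \beta(x^t,e^0)<\tfrac25.$$
Each of these four conditions holds on an initial or a final segment of the indices. So the indices entering $W_j$ form an interval. For an admissible index $t$ define
$$\Phi_B(t)=\sum_{i:\,x_i^t<b_i}\beta_i(x^t_i)\operatorname{len}(x_i^t-a_i),$$
and note that $0\le\Phi_B(t)\le\ell$.

**Lemma 7.** *The following statements hold, where in* (ii) *and* (iii) *the lower calls involved are assumed to have delay $\delta$.*

(i) *If $t$ enters $W_j$, then $t$ is admissible for $W_j$ and $\Phi_{W_j}(t)<\Phi_B(t)-\frac15$.*

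(ii) *If $t$ is admissible, $z\le x^t$ and $\beta(x^t,e)\ge\frac25$, then $\mathrm{Lift}(z,e)\le x^{t+\delta}$.*

(iii) *At most $(2J+1)\delta$ admissible indices $t$ satisfy $z_B\not\le x^t$ and enter no window.*

**Proof.** Write $x=x^t$.

(i) Admissibility is clear, and no term of $\Phi$ increases when we pass from $B$ to $W_j$. The coordinates with $a_i<x_i<e_i^j$ have total $\beta$-price above $\frac35-\frac25$. Each of them satisfies $x_i\le2c_i^j-a_i$ by lines 3 and 5, that is, $2(x_i-c_i^j)\le x_i-a_i$. Since $x_i>a_i$, this gives $\operatorname{len}(x_i-c_i^j)\le\operatorname{len}(x_i-a_i)-1$.

(ii) Let $g$ be as in (4). If $x_i<e_i$, then $z_i<e_i$ and $g_i=a_i\le x_i$. So no coordinate contributes to both $\beta(x,e)$ and $\beta(x,g)$. Hence $\beta(x,g)\le\beta(x,b)-\beta(x,e)\le\frac35$, and (3) applies.

(iii) Every admissible index except the least one satisfies $x^t\ge e^0$. So at most one admissible index has $\beta(x^t,e^0)\ge\frac25$. If $\delta=0$, then for this index (3) gives $\mathrm{Up}(a)\le x$. It follows that $v\le F(x)=x$, and $z_B\le x$ by (ii). Hence at most $\delta$ of the indices to be counted have $\beta(x^t,e^0)\ge\frac25$.

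Let $t$ be any other index to be counted. Since $c^1\le x$ and $c^{J+1}\not\le x$, there is a round $j$ with $c^j\le x$ and $c^{j+1}\not\le x$. Let $h$ be the index chosen in that round. As $t$ does not enter $W_j$, we have $\beta(x,g^h)\le\frac35$, and (3) gives $g^{h+1}\le x^{t+\delta}$. Thus $\beta(x^{t+\delta},g^{h+1})=0$, and a second application of (3) gives $c^{j+1}\le x^{t+2\delta}$. For fixed $j$, at most $2\delta$ indices $t$ satisfy both $c^{j+1}\not\le x^t$ and $c^{j+1}\le x^{t+2\delta}$. □

The *window tree* of $B$ has the root $B$ at depth 0. Every node of positive size and of depth less than $J$ is an *inner node*. It is expanded, and its windows are its children. Since $(1+\frac1{2J})^J<2$, Lemma 6(i) shows that the nodes of any one depth have total size at most $2|B|$. Therefore
$$\sum_{V\text{ inner}}|V|\le2J|B|. \tag{6}$$
By Lemma 7(i), an index that starts at the root and successively enters children never arrives at depth $J$.

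**Proof of Theorem 1(B).** We compute covers with delay 0 by recursion on the level, starting from Lemma 4. At level $q\ge1$, build the whole window tree, expanding all inner nodes of one depth in parallel. Then work upwards. A leaf $V$ receives its upper corner as $z(V)$, and an inner node $V$ receives
$$z(V)=z_V\wedge\bigwedge_{j=1}^J\mathrm{Lift}(z(W_j),e^j).$$
By Lemma 6, each $z(V)$ is a cover of $V$.

Let $t$ be admissible for the root. By Lemma 7(iii) with $\delta=0$, it successively enters children until it arrives at an inner node $V$ with $z_V\le x^t$, or at a node $V$ of size 0. In both cases $z(V)\le x^t$. Lemma 7(ii) carries this inequality back to the root. So the delay is 0, and by (1) the initial call returns $x^1$.

Each inner node causes $O(\ell^3)$ operations and lower calls, and these calls are on the node itself. The tree has depth at most $J$ and satisfies (6). Hence the parallel time, and also the work per unit of box size, obey a recurrence $X_q\le O(\ell^4)(X_{q-1}+1)$. This gives time $\ell^{O(q_0)}$ and work $N\ell^{O(q_0)}$, measured in operations. Since $(n\ell)^{O(1)}\ell^{O(q_0)}=(\log d)^{O(\log n)}$, Lemma 3 completes the proof. □

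### Sampling the window tree

For (A) and (C) we explore only a few random branches of the tree. A *descent* starts at the root. At an inner node whose children have total size $\Sigma>0$, it allots $|W|$ of the residues modulo $\Sigma$ to each child $W$. It then draws a random $4\ell$-bit number and moves to the child that owns its residue. At any other node it stops.

Since $\Sigma<2^{\ell+1}$, a child $W$ is chosen with probability at least $(1-2^{1-3\ell})|W|/\Sigma$. By Lemma 6(i), a descent visits a given node $V$ with probability at least
$$\Big(\frac{1-2^{1-3\ell}}{1+1/(2J)}\Big)^{J}\frac{|V|}{|B|}\ \ge\ \frac{|V|}{2|B|}. \tag{7}$$

Put $K=8J(J+1)^2$. The integers $k\ge2$ and $M\ge1$ will be chosen later. The procedure in Fig. 2 has a precision parameter $\mu>0$. To *lift a point to the root* means to apply Lift once for every edge on the way up, each time in the parent box and with the pivot of the child.

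```
Sample(B, μ) for B = [a,b] and prices of level q
1  If q = 0, return the cover from Lemma 4
2  If |B| = 0 or μ ≤ 1, return b
3  Make M independent descents, expanding every inner node
       when it is first visited
4  Take z_V as a candidate for every visited inner node V
5  Take Sample(W, μ/k), at level q, as a candidate for W = B
       and for every child W of a visited node
6  Lift every candidate to the root, and return the minimum
```

Fig. 2. The sampling procedure. Every lower call on a node $V$ is $\mathrm{Sample}(V,K\mu)$ at level $q-1$.

We always start with $\mu\le2^\ell$. Along a chain of nested calls, $\mu$ is multiplied by $K$ at most $q_0$ times and is otherwise divided by $k$. So the nesting depth is $O(\ell+q_0\log K)=O(\ell^2)$.

By Lemma 6, every call returns a cover, whatever the random bits are. We call $\mathrm{Sample}(B,\mu)$ *accurate* if its result has delay $\lfloor|B|/\mu\rfloor$. Calls that end in line 1 or 2 are accurate. In the analysis we imagine that the whole window tree is built before the descents are made, which does not change the distribution of the result.

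**Lemma 8.** *Consider a call that reaches line 3. Fix its window tree, and suppose that the lower calls that built the tree were accurate. With probability at least $1-\exp(-M/(8k))$, the descents have the following property: if the calls made in lines 5 and 6 are accurate, then so is the call itself.*

**Proof.** Let $t$ be the least admissible index of $B$. It suffices to verify the delay for $t$. The lower calls on a node $V$ have delay $\delta_V=\lfloor|V|/(K\mu)\rfloor$, and $\delta_V$ does not decrease on the way to the root.

We assign a possibly empty interval $I_V$ of indices to every node, and write $\#I_V$ for its cardinality. For the root, let
$$I_B=\{t,\dots,t+\lfloor|B|/(2\mu)\rfloor\}.$$
For a child $W$ of $V$, let $I_W$ consist of those $\tau\in I_V$ for which both $\tau$ and $\tau+J\delta_V$ enter $W$.

Call a candidate $z$ at a node $V$ *good* if $z\le x^\tau$ for some $\tau\in I_V$. We claim that one good candidate suffices. Let $V=V_0,V_1,\dots$ be the way to the root. Suppose that the lifted point at $V_i$ is at most $x^{\tau+i\delta_{V_i}}$, as it is for $i=0$. If $V_i$ is not the root, then the index $\tau+i\delta_{V_i}$ lies between $\tau$ and $\tau+J\delta_{V_{i+1}}$, so it enters $V_i$. By Lemma 7(ii), the lifted point at $V_{i+1}$ is at most $x^{\tau+(i+1)\delta_{V_{i+1}}}$. At the root we obtain an index of at most $\tau+J\delta_B\le t+|B|/\mu$, which proves the claim.

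Call a node $V$ *dense* if $\#I_V>k|V|/\mu$, and *sparse* otherwise. For a dense node, the interval $I_V$ contains $\min I_V+\lfloor k|V|/\mu\rfloor$. So an accurate call $\mathrm{Sample}(V,\mu/k)$ yields a good candidate. We may therefore assume that the root is sparse.

A *target* is a sparse inner node $V$ that has a dense child or whose point $z_V$ is good. A descent that visits a target produces a good candidate. It remains to show that such a visit is likely.

Say that $\tau\in I_V$ is *lost* at the inner node $V$ if $z_V\not\le x^\tau$ and $\tau$ belongs to the interval of no child. By Lemma 7(iii), at most $(2J+1)\delta_V$ such indices enter no child. For each of the $J$ children, the definition of $I_W$ discards at most $J\delta_V$ entering indices. So at most $(J+1)^2\delta_V$ indices are lost at $V$. By (6), the number lost in the whole tree is at most
$$(J+1)^2\,\frac{2J|B|}{K\mu}=\frac{|B|}{4\mu}.$$
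Since $\#I_B>|B|/(2\mu)$, more than $|B|/(4\mu)$ indices of $I_B$ are never lost.

Each such index $\tau$ lies in the interval of a target. Indeed, a sparse node $V$ with $\tau\in I_V$ has positive size and depth less than $J$, so it is inner. If it is not a target, then $\tau$ lies in the interval of a sparse child, and we continue there.

Let $\mathcal V$ be the set of targets that have no other target as an ancestor. Intervals only shrink along a branch, and targets are sparse. Hence
$$\frac{|B|}{4\mu}<\sum_{V\in\mathcal V}\#I_V\le\frac k\mu\sum_{V\in\mathcal V}|V|.$$
A descent visits at most one node of $\mathcal V$. By (7), it visits one with probability at least $1/(8k)$. All $M$ descents miss $\mathcal V$ with probability at most $\exp(-M/(8k))$. □

The two remaining proofs share two observations. First, we run $\mathrm{Sample}(G,\mu)$ with the initial prices for $\mu=1,2,4,\dots,2^\ell$, and stop at the first proper result. By (1) and Lemma 3, a proper result always proves feasibility. Conversely, on a feasible instance an accurate run gives a proper result if $\mu>2nr$, since then $N/\mu<d/r$. An accurate run with $\mu=2^\ell>N$ returns $x^1$. So on a feasible instance it suffices that one particular run, with $\mu\le4nr$, is accurate.

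Second, let $C(q,\mu)$ bound the number of operations of a call. Calls with $q=0$ or $\mu\le1$ are charged to their callers. Suppose that for some $A\ge1$ and $0<\gamma\le2$ all other calls satisfy
$$C(q,\mu)\le A\big(1+C(q-1,K\mu)\big)+\tfrac13k^\gamma\,C(q,\mu/k). \tag{8}$$
Then
$$C(q,\mu)\le\mu^\gamma(3AK^2)^q, \tag{9}$$
because by induction each of the three terms in (8) is at most one third of this bound.

**Proof of Theorem 1(A).** Let every call use fresh random bits. Even if its whole window tree is built, a call makes only $Z=2^{O(\ell)}$ direct subcalls, by (6). If each of them is inaccurate with probability at most $\eta$, then by Lemma 8 the call is inaccurate with probability at most $\exp(-M/(8k))+Z\eta$. The nesting depth is $O(\ell^2)$, so a run is inaccurate with probability at most $2^{O(\ell^3)}\exp(-M/(8k))$. A suitable $M=O(k\ell^3)$ makes this at most $2^{-\ell}$.

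Line 5 makes at most $MJ^2+1=O(k\ell^5)$ calls. Choose $k=\ell^{O(1)}$ so large that this number is at most $\frac13k^{1+\varepsilon}$. Then (8) holds with $\gamma=1+\varepsilon$ and $A=\ell^{O(1)}$. By (9), the runs with $\mu\le4nr$ take $r^{1+\varepsilon}(\log d)^{O(\log n)}$ operations in total.

A proper result $z$ need not be a fixed point, so we still have to extract a solution. Let $Q$ be the set of proper points at which the run evaluated $F$. For proper $x$, put $\tilde F_i(x)=x_i$ if some $p\in Q$ satisfies $p\ge x$ and $F_i(p)=p_i=x_i$, and put $\tilde F_i(x)=x_i+1$ otherwise. For improper $x$, put $\tilde F(x)=\top$.

The map $\tilde F$ is monotone, since a point $p$ that serves for $x$ also serves for every $x'\le x$ with $x'_i=x_i$. Monotonicity of $F$ gives $\tilde F\ge F$, with equality at all evaluated points. Hence the run, with the same random bits, is also a run for $\tilde F$. The cover property used only that the map is monotone and satisfies $x\le F(x)$. So the least fixed point $\tilde x$ of $\tilde F$ satisfies $\tilde x\le z$.

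Thus $\tilde x$ is a proper fixed point of $F$, and each $\tilde x_i$ equals $p_i$ for some $p\in Q$. The instance therefore remains feasible if every domain is restricted to the values encoded in $Q$. After sorting these values, the algorithm of [17] finds a solution in time $O(n|Q|T)$, which is within the claimed bound.

Finally, interleave all of this with the algorithm of [17] on the original instance, and stop as soon as either has an answer. The answer is always correct, and the time is always $O(dT)$. The event that the decisive run is inaccurate adds only $O(2^{-\ell}dT)=O(T)$ to the expected time. □

We use two standard facts on quantum algorithms. First, the minimum of a table of $Y$ integers can be found with probability at least $1/2$ using $O(\sqrt Y)$ evaluations of table entries [5]. Second, a circuit that computes a function with bounded error can be turned into a reversible subroutine with error $\eta$, by $O(\log(1/\eta))$ repetitions, a majority vote and uncomputation. The errors of such subroutines add up at most linearly [2].

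**Proof of Theorem 1(C).** We first turn Sample into a function of its input. For every level, draw one table of $MJ$ random $4\ell$-bit numbers, and let all calls of that level use this table for their descents.

The input of a call is described by a box, at most $q_0$ applications of Lemma 5, and one of $\ell^{O(1)}$ values of $\mu$. So there are $2^{O(n\ell^2)}$ possible inputs. For a fixed input of level $q$, the window tree depends only on the tables of lower levels, and Lemma 8 applies to the table of level $q$.

Take a suitable $M=O(kn\ell^2)$. By the union bound, with probability at least $9/10$ the property in Lemma 8 holds for every possible input whose tree was built by accurate calls. In that event all calls are accurate, by induction on the nesting depth.

Now fix the tables. For each pair $(q,\mu)$ we construct one circuit that computes Sample with error at most $1/3$ on every input. It performs the descents and expansions as before, using the circuit for $(q-1,K\mu)$ for the lower calls. This produces a list of descriptions of candidates, which we pad by repetition to a fixed length $Y=O(MJ^2)$.

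The circuit does not compute all candidates. Instead, it finds each of the $n$ coordinates of the minimum in line 6 by quantum minimum finding, repeated $O(\log n)$ times. Evaluating one table entry requires at most one call with parameters $(q,\mu/k)$ and at most $J$ lower calls.

Altogether there are $(kn\ell)^{O(1)}$ subroutine calls and other operations, including those for accessing the list. So $O(\log(kn\ell))$ repetitions of each subroutine keep the total error below $1/3$. The circuit for $(q,\mu/k)$ is then used at most $\sqrt k\,(n\ell)^{c}\log k$ times, for an absolute constant $c$.

Choose $k=(n\ell)^{O(1)}$ so large that this number is at most $\frac13k^{1/2+\varepsilon}$. Then (8) holds with $\gamma=\frac12+\varepsilon$ and $A=(n\ell)^{O(1)}$. By (9), a run takes time $\mu^{1/2+\varepsilon}(n\log d)^{O(\log n)}T$.

Amplify the $\ell+1$ runs so that their total error is at most $1/10$. Answer 'feasible' at the first proper result, and 'infeasible' if there is none. With probability at least $4/5$ the answer is correct and only runs with $\mu\le4nr$ are made. For infeasible instances this uses $r=d$ and $2^\ell\le4nd$. The single run with $\mu=2^\ell$ yields $x^1$, and hence the least feasible solution if there is one. □

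## 3. Negative results

A variation of [17, Example 7] shows that the exponents of $r$ in Theorem 1 are optimal up to $\varepsilon$, and that randomization is necessary in part (A).

**Theorem 9.** *Let $d\ge2n$, and let $\rho\le d/2$ be a positive integer. Consider the task of distinguishing infeasible instances from feasible instances of fragility at most $2\rho$, where all instances have $n$ variables and total domain size $d$. In the worst case, the number of oracle evaluations is*

(i) *$\Omega(\rho)$ for randomized algorithms with error at most $1/3$;*

(ii) *$\Omega(\sqrt\rho)$ for quantum algorithms with error at most $1/3$;*

(iii) *$\Omega(d)$ for deterministic algorithms, even if $\rho=1$.*

**Proof.** Let $\mathscr D=\mathbb Z$ and $D_1=\{1,\dots,U\}$, where $U=d-n+1>d/2$. Let the other domains be singletons. For $S\subseteq D_1$, put $f_S(x)=x_1$ if $x_1\in S$, and $f_S(x)=x_1+1$ otherwise. This function is monotone, and the single constraint $f_S(x)\le x_1$ holds exactly if $x_1\in S$. If $|S|\ge U/(2\rho)$, then the fragility is at most $2\rho$.

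Choose $\rho$ disjoint blocks of $\lfloor U/\rho\rfloor\ge U/(2\rho)$ values, and let $S$ be empty or one of the blocks. The task then amounts to deciding whether a string of $\rho$ bits, at most one of which is 1, contains a 1. This needs $\Omega(\rho)$ randomized queries, and $\Omega(\sqrt\rho)$ quantum queries [2].

For (iii), suppose that a deterministic algorithm inspects fewer than $U/2$ values when $S=\emptyset$. It behaves in the same way when $S$ is the set of all uninspected values, and that instance has fragility at most 2. □

In particular, the work in Theorem 1(B) is optimal up to the factor $(\log d)^{O(\log n)}$. We do not know the best possible dependence on $n$ in any of the three parts.

## 4. Application: least fixed points

Let $\varphi$ be a monotone map from $\{1,\dots,U\}^n$ to itself, given by an oracle, with $n,U\ge2$. Iteration from the bottom finds its least fixed point with $O(nU)$ successive queries. Etessami et al. [6] showed that computing the least fixed point is hard already for $n=1$.

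By Tarski's theorem [16], the least fixed point is the least solution of the constraints $\varphi_i(x)\le x_i$ for $i=1,\dots,n$. These constraints form a MON-CSP of type (P1) with $d=nU$, so parts (B) and (C) of Theorem 1 apply.

**Corollary 10.** *The least fixed point of $\varphi$ can be found deterministically with $U(\log nU)^{O(\log n)}$ queries in $(\log nU)^{O(\log n)}$ parallel rounds. For every fixed $\varepsilon>0$, it can be found with bounded error with $U^{1/2+\varepsilon}(n\log U)^{O(\log n)}$ quantum queries. By symmetry, the same holds for the greatest fixed point.*

## 5. Application: AND/OR project scheduling with calendars

We extend the scheduling problem of [17, Section 7] by calendars with a common integer period $\pi$. Each of $n\ge2$ projects needs an integer starting time $S_i$ from a non-empty $\pi$-periodic set. Let $\operatorname{next}_i(S)$ be the first permitted starting time at or after $S$. If project $i$ starts at time $S$, it finishes at time $C_i(S)$, where $C_i$ is non-decreasing and $C_i(S+\pi)=C_i(S)+\pi$.

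A schedule must satisfy $\operatorname{next}_i(S_i)\le S_i$ for all $i$, together with precedence constraints of the forms
$$\max_{j\in P}C_j(S_j)+\lambda\le S_i\qquad\text{and}\qquad\min_{j\in P}C_j(S_j)+\lambda\le S_i,$$
where $P$ is a set of projects and $\lambda$ is an integer time lag. All left-hand sides are monotone. As before, $T$ is the time for evaluating all of them.

**Corollary 11.** *Fix $\varepsilon>0$, and let an integer $\Delta\ge\pi$ be given. If there is a schedule with all starting times in $[0,\Delta]$, then a schedule with all starting times in $[0,2\Delta]$ can be found in expected time $\pi^{1+\varepsilon}(\log n\Delta)^{O(\log n)}\,T$.*

**Proof.** Use the domains $\{0,\dots,2\Delta\}$, so that $d\le3n\Delta$. Shifting the assumed schedule by $0,\pi,\dots,\lfloor\Delta/\pi\rfloor\pi$ gives more than $\Delta/\pi$ feasible solutions, any two of which differ in every variable. Example 2 gives $r\le3n\pi$, and Theorem 1(A) applies. □

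The bound from [17] for these instances is $O(n\Delta T)$. For $\pi=1$ the problem is equivalent to mean payoff games, where pseudo-polynomial time has already been overcome (see, e.g., [12]), and we claim nothing new in that case.
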